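\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Co}{\mathrm{C}^0}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Sparse Nonlinear Ensemble Systems and Structural Controllability over Multi-dimensional Parameterization Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
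\maketitle

\begin{abstract}
We consider continuum ensembles of networks $\dot x=A(\sigma)\varphi(x)+B(\sigma)u$. Here $\varphi$ is an odd power law of exponent greater than one, such as the cube, applied entrywise, and $u$ is an unconstrained input common to all members. For continuous coefficients on any compact metric space, we prove that an ensemble with $m$ inputs is uniformly controllable if and only if its subensembles with at most $m+1$ members are. The only obstructions are linear conservation laws and synchronization. We then characterize the sparsity patterns that admit such a controllable ensemble over a cube of dimension $p$. Two of the conditions are those found by Chen for linear ensembles over an interval. The third bounds $p$ by a cycle rank of the pattern. In particular, $n$ nodes and one input can accommodate $n^2$ parameters, whereas a linear single-input ensemble can accommodate only one. Both results extend to sums of non-polynomial power laws whose exponents differ by less than one. Using this extension, we determine the patterns that admit any uniformly controllable control-affine ensemble over an infinite compact subset of a Euclidean space.
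\end{abstract}

\section{Introduction}\label{sec:intro}

This paper addresses structural controllability for ensembles of nonlinear networks with many dispersed parameters. We describe the problem first, and then discuss its motivation and the earlier work.

Let $\Sigma$ be a compact parameterization space, and consider the ensemble
\begin{equation}\label{eq:intro}
\dot x_i(t,\sigma)=\sum_{j=1}^n a_{ij}(\sigma)\,\varphi\big(x_j(t,\sigma)\big)+\sum_{l=1}^m b_{il}(\sigma)\,u_l(t),\qquad i=1,\ldots,n,\quad \sigma\in\Sigma,
\end{equation}
where $\varphi(s)=|s|^\gamma\sgn s$. Each $\sigma$ labels one small network, and all of them receive the same input $u(t)\in\R^m$. The ensemble is uniformly controllable if this input can steer any continuous profile of states into any uniform neighborhood of any other. A digraph specifies which coefficients may be nonzero. It is structurally controllable if some choice of these coefficients makes the ensemble uniformly controllable.

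For $\gamma=1$, system~\eqref{eq:intro} is linear. If $\Sigma$ is a point, the structural problem is then that of Lin~\cite{lin}. If $\Sigma$ is an interval, it was introduced and solved by Chen~\cite{chen}: the state-nodes must be accessible from the control-nodes and covered by disjoint cycles. Chen's motivation was to steer a large population of network motifs by a broadcast signal, and the nonlinear version of the problem is among the open questions of~\cite{chen}.

There is a specific reason to pursue that question. In a population of motifs, one expects every coupling strength to vary from member to member, so that $\Sigma$ has high dimension. Linear ensembles are poorly suited to this situation. If $\Sigma\subset\R^p$ has nonempty interior and $p\ge2$, then a linear ensemble is not uniformly controllable when it has a single input~\cite{dirr}, or when its coefficients are real-analytic~\cite{chenmulti}. One would like to know whether nonlinear couplings remove this barrier and, if so, how many parameters a given motif can tolerate.

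The work that followed~\cite{chen} has dealt with averaged controllability~\cite{gc,ncg} and with switching~\cite{yin}, in both cases for linear dynamics. Controllability of nonlinear continuum ensembles is known for Bloch equations~\cite{li}, and for classes of systems in which Lie brackets of the control vector fields generate the needed functions of $\sigma$~\cite{abs,chenstructure,chenformation}. In~\eqref{eq:intro} the control vector fields commute, so these functions have to be produced by the drift. For a single system with a homogeneous polynomial drift of odd degree, a controllability criterion is due to Jurdjevic and Kupka~\cite{jk}. Structural versions of it are studied in~\cite{pickard}, and polynomial networks of particles in~\cite{cuneo}. Such results concern finite-dimensional systems, and it is emphasized in~\cite{abs} that steering finitely many members gives no control over the members in between. Reductions to finite subensembles are known for linear ensembles under spectral hypotheses~\cite{lzt,miao}, but they fail for linear ensembles in general.

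The paper makes three contributions.
\begin{enumerate}
\item Theorem~\ref{thm:test} is a necessary and sufficient condition for uniform controllability of~\eqref{eq:intro}, for every $\gamma>1$, every compact metric space $\Sigma$, and all continuous coefficients. It consists of a rank test on at most $m+1$ members and a synchronization test on at most two. Symmetry and synchrony are well-known causes of uncontrollability in networks~\cite{rahmani,whalen}. Here, apart from linear conservation laws, they are the only ones. The condition remains sufficient when terms of lower order are added to the drift.
\item Theorem~\ref{thm:graph} characterizes the structurally controllable digraphs for $\gamma>1$ and $\Sigma=[0,1]^p$, for every $p$. Chen's two conditions are joined by a third, which bounds $p$ by a cycle rank. In the sparsest patterns, each additional parameter costs exactly one edge.
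\item Theorem~\ref{thm:general} solves the structural problem when arbitrary control-affine dynamics are allowed, over any infinite compact subset of $\R^p$. The state-nodes must be accessible, and each must have a state-node as an in-neighbor.
\end{enumerate}
The first two theorems are proved more generally for certain sums of power laws, and the third is derived from this generalization. Throughout, no bound is imposed on the input.

Section~\ref{sec:prelim} contains preliminaries. The results are stated in Section~\ref{sec:results}, and the first two theorems are proved in Section~\ref{sec:proofs}. Section~\ref{sec:conclusions} concludes. The third theorem is proved in the Appendix.

\section{Preliminaries}\label{sec:prelim}

This section fixes the notation and the class of systems.

\vspace{.1cm}
\noindent{\bf Notations.}
We assume $n,m\ge1$. Vectors carry the maximum norm. Products of vectors, and scalar functions of vectors, are taken entrywise.

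Let $\Sigma$ be a nonempty compact metric space. The space of \emph{profiles} is $\cX:=\Co(\Sigma,\R^n)$, with the uniform norm. We identify it with $\Co(\Omega,\R)$, where $\Omega:=\Sigma\times\{1,\ldots,n\}$. A \emph{submodule} of $\cX$ is a subspace that is stable under multiplication by $\Co(\Sigma,\R)$. The following standard fact is proved with a partition of unity.

\begin{lemma}\label{lem:module}
Let $\cM$ be a submodule of $\cX$, and let $\cM(\sigma):=\{w(\sigma)\mid w\in\cM\}$. The closure of $\cM$ consists of all $w\in\cX$ such that $w(\sigma)\in\cM(\sigma)$ for every $\sigma$.
\end{lemma}

\subsection{Notions from Graph Theory}

Digraphs may have self-arcs. For a set $V'$ of nodes of a digraph $H$, we write $N_{\rm in}(V';H)$ and $N_{\rm out}(V';H)$ for the sets of its in- and out-neighbors. A \emph{strong component} is a maximal set of mutually reachable nodes, where each node is reachable from itself. It is a \emph{source component} if no edge enters it from outside. Every nonempty set of nodes that contains all of its in-neighbors contains a source component.

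A \emph{Hamiltonian decomposition} of $H$ is a family of disjoint cycles that covers the nodes. By Hall's theorem, one exists if and only if $|V'|\le|N_{\rm in}(V';H)|$ for all $V'$.

\subsection{Ensemble Systems with Power-Law Couplings}

Fix exponents $0<\gamma_1<\cdots<\gamma_q$ and let $\varphi_k(s):=|s|^{\gamma_k}\sgn s$. Note that $\varphi_k(st)=\varphi_k(s)\varphi_k(t)$. We always assume that the exponents are \emph{admissible}, meaning that one of the following holds:
\begin{itemize}
\item \emph{Polynomial case:} $q=1$ and $\gamma_1$ is an odd integer, $\gamma_1\ge3$.
\item \emph{Non-polynomial case:} no $\gamma_k$ is an odd integer, and $\gamma_q<\gamma_1+1$.
\end{itemize}
A single exponent is thus admissible unless it equals $1$. We consider the ensemble
\begin{equation}\label{eq:sys}
\dot x(t,\sigma)=\sum_{k=1}^q A_k(\sigma)\,\varphi_k\big(x(t,\sigma)\big)+B(\sigma)u(t),\qquad\sigma\in\Sigma,
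\end{equation}
where $A_k:\Sigma\to\R^{n\times n}$ and $B:\Sigma\to\R^{n\times m}$ are continuous. We abbreviate $\theta:=(A_1,\ldots,A_q,B)$. System~\eqref{eq:intro} is the case $q=1$.

When we refer to solutions of~\eqref{eq:sys}, we assume $\gamma_1>1$, so that they are unique. The algebraic statements below hold for all admissible exponents, and exponents less than one are used in the Appendix. A vector field $f:\R^n\times\Sigma\to\R^n$ is called \emph{locally Lipschitz} if it is continuous and is Lipschitz in $x$ on bounded sets, uniformly in $\sigma$.

\begin{definition}
An ensemble is \textbf{uniformly controllable} if the following holds for all $x_0,\hat x\in\cX$ and $\epsilon>0$. There are $T>0$ and an integrable $u:[0,T]\to\R^m$ such that the solution starting at $x_0$ exists on $[0,T]$ for all $\sigma$ and satisfies $\|x(T,\cdot)-\hat x\|<\epsilon$. If $T>0$ can be prescribed arbitrarily, the ensemble is uniformly controllable \textbf{in every time}.
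\end{definition}

A nonempty finite set $\Sigma'\subseteq\Sigma$ defines a \emph{subensemble}. This is a single system of the form~\eqref{eq:sys} on $\R^N$, $N=n|\Sigma'|$. Its matrices $A_k[\Sigma']$ are block diagonal, and $B[\Sigma']$ is obtained by stacking the $B(\sigma)$. Every profile on $\Sigma'$ extends to $\Sigma$, so subensembles inherit uniform controllability.

\begin{definition}
A subspace of $\cX$ is \textbf{invariant} if it contains the columns of $B$ and is mapped into itself by $w\mapsto A_k\varphi_k(w)$ for each $k$. The \textbf{controllable subspace} $\cL$ is the smallest closed invariant subspace.
\end{definition}

The restriction of an invariant subspace to a subensemble is invariant for that subensemble.

\section{Problem Formulation and Main Results}\label{sec:results}

We formulate the structural problem in Section~\ref{ssec:formulation}. Its solution, in Section~\ref{ssec:graph}, rests on the controllability test of Section~\ref{ssec:test}. Arbitrary nonlinearities are treated in Section~\ref{ssec:general}.

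\subsection{Problem Formulation}\label{ssec:formulation}

We describe sparsity patterns as in~\cite{chen}. Let $\mathcal G_{n,m}$ be the set of digraphs with \emph{state-nodes} $\alpha_1,\ldots,\alpha_n$ and \emph{control-nodes} $\beta_1,\ldots,\beta_m$, in which no edge ends at a control-node. For $G\in\mathcal G_{n,m}$, let $H$ be the subgraph induced by the state-nodes. We often identify $\alpha_i$ with its index $i$.

The entry $(A_k)_{ij}$ is a \emph{$\star$-entry} if $\alpha_j\alpha_i$ is an edge of $G$, and $B_{il}$ is a $\star$-entry if $\beta_l\alpha_i$ is an edge. Let $\Theta(G)$ be the Euclidean space of constant tuples $(A_1,\ldots,A_q,B)$ whose other entries vanish.

\begin{definition}
The digraph $G$ is \textbf{structurally controllable over $\Sigma$}, for the given exponents, if system~\eqref{eq:sys} is uniformly controllable for some $\theta\in\Co(\Sigma,\Theta(G))$.
\end{definition}

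\subsection{A Necessary and Sufficient Condition for Uniform Controllability}\label{ssec:test}

We need a weighted version of the synchrony subspaces of coupled cell networks~\cite{gs}.

\begin{definition}
A \textbf{cluster subspace} of $\R^N$ is the span of a (possibly empty) family of nonzero vectors with pairwise disjoint supports. These supports are its \textbf{clusters}. A \textbf{synchrony subspace} of a subensemble is a proper invariant cluster subspace.
\end{definition}

Equivalently, a cluster subspace is defined by equations of the form $x_i=0$ or $x_i=cx_j$. A synchrony subspace thus describes nodes that stay at rest or move in fixed proportions, whatever the input.

\begin{theorem}\label{thm:test}
Let the exponents be admissible with $\gamma_1>1$, let $\Sigma$ be a compact metric space, and let $\theta$ be continuous. The following are equivalent:
\begin{enumerate}
\item System~\eqref{eq:sys} is uniformly controllable.
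\item Every subensemble with at most $m+1$ members is uniformly controllable.
\item The following two items hold:
\begin{itemize}
\item[S1.] The matrix $\big[A_1[\Sigma'],\ldots,A_q[\Sigma'],B[\Sigma']\big]$ has full row rank whenever $|\Sigma'|\le m+1$.
\item[S2.] No subensemble with one or two members has a synchrony subspace.
\end{itemize}
\end{enumerate}
In this case, the system is uniformly controllable in every time. It remains so if one adds to the drift any locally Lipschitz $R(x,\sigma)$ such that
\begin{equation}\label{eq:lower}
\max_{\sigma\in\Sigma}\|R(x,\sigma)\|=o\big(\|x\|^{\gamma_1}\big)\quad\text{as }\|x\|\to\infty.
\end{equation}
\end{theorem}

We call the pair S1, S2 \textbf{condition-S}. Item S1 says that no nonzero linear function of the state of the subensemble is conserved for all inputs. For cubic couplings, \eqref{eq:lower} allows arbitrary constant, linear, and quadratic terms.

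\begin{remark}
The equivalence of items 1 and 2 needs the couplings to be both nonlinear and pairwise. For $\sigma\in[1,2]$ and an odd $d\ge1$, consider
\[
\dot x_1=\sigma x_1^d+u,\qquad \dot x_2=x_1^d+d\sigma x_1^{d-1}x_2 .
\]
This system is linear if $d=1$. If $d=3$, it is cubic with one mixed term. Every solution starting at zero satisfies $x_2=\partial x_1/\partial\sigma$, which defines a proper closed subspace of $\cX$. So the ensemble is not uniformly controllable. On the other hand, a subspace that contains the input direction and is preserved by the drift contains $(h,h')$ for every polynomial $h(\sigma)$. By Hermite interpolation and~\cite{jk} (or the Kalman test, if $d=1$), all finite subensembles are controllable.
\end{remark}

\subsection{Characterization of Structurally Controllable Digraphs}\label{ssec:graph}

The number of parameters that a digraph can tolerate is given by the following count.

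\begin{definition}
Let $C$ be a source component of $H$. Let $e(C)$ be the number of edges within $C$, self-arcs included, and let $b(C)$ be the number of edges from control-nodes to $C$. The \textbf{capacity} of $C$ is
\[
\kappa(C):=q\,e(C)+b(C)-|C|.
\]
\end{definition}

If $q=1$ and $b(C)\ge1$, then $\kappa(C)$ is the cycle rank of the undirected multigraph formed by the edges that end in $C$, with all control-nodes merged into one node.

\begin{theorem}\label{thm:graph}
Let the exponents be admissible with $\gamma_1>1$, and let $\Sigma\subset\R^p$, $p\ge1$, be compact with nonempty interior. A digraph $G\in\mathcal G_{n,m}$ is structurally controllable over $\Sigma$ if and only if it satisfies three conditions:
\begin{itemize}
\item[A1.] Every state-node can be reached by a path from a control-node.
\item[A2.] $|V'|\le q\,|N_{\rm in}(V';H)|$ for every set $V'$ of state-nodes.
\item[A3.] $\kappa(C)\ge p$ for every source component $C$ of $H$.
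\end{itemize}
In this case, for almost every $\theta_0\in\Theta(G)$, there are uniformly controllable $\theta$ that are affine in $\sigma$ and arbitrarily close to $\theta_0$. If $\Sigma=[0,1]^p$, they can be chosen to stay uniformly controllable under small perturbations in $\mathrm C^1(\Sigma,\Theta(G))$.
\end{theorem}

We call A1--A3 \textbf{condition-A}. For $q=1$, item A2 says that $H$ has a Hamiltonian decomposition. For $p=1$, item A3 follows from A1 and A2. Thus, for $p=q=1$, we find the same digraphs as in the linear theorem of~\cite{chen}. The minimal digraphs of that paper have capacity exactly one. More parameters require more edges:

\begin{corollary}\label{cor:edges}
Let $q=1$ and $\gamma_1>1$. Some digraph in $\mathcal G_{n,m}$ is structurally controllable over $[0,1]^p$ if and only if $p\le n(n+m-1)$. The least number of edges of such a digraph is $n+p$.
\end{corollary}

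\begin{proof}
By A3, at least $|C|+p$ edges end in a source component $C$. By A1, at least one edge ends at each other state-node. So $n+p$ edges are needed, out of $n(n+m)$ possible ones. Conversely, take a cycle through all state-nodes, one edge from a control-node, and any $p-1$ further edges. This digraph satisfies condition-A.
\end{proof}

\subsection{Arbitrary Nonlinearities}\label{ssec:general}

As $q$ grows, items A2 and A3 become weaker. What is left of them cannot be removed by any choice of dynamics. Consider a control-affine ensemble
\begin{equation}\label{eq:affine}
\dot x=f(x,\sigma)+\sum_{l=1}^m g_l(x,\sigma)u_l
\end{equation}
with locally Lipschitz vector fields. We call it \emph{compliant} with $G$ if two requirements are met. The $i$th components of $f$ and of the $g_l$ depend on $x_j$ only when $\alpha_j\alpha_i$ is an edge. The $i$th component of $g_l$ vanishes unless $\beta_l\alpha_i$ is an edge.

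\begin{theorem}\label{thm:general}
Let $\Sigma$ be an infinite compact subset of $\R^p$. A digraph $G\in\mathcal G_{n,m}$ admits a compliant, uniformly controllable ensemble~\eqref{eq:affine} if and only if it satisfies A1 and every node of $H$ has an in-neighbor in $H$. In this case, one can take $f$ real-analytic and globally Lipschitz in $x$, the $g_l$ independent of $x$, and the ensemble uniformly controllable in every time.
\end{theorem}

\section{Analysis and Proofs of Main Results}\label{sec:proofs}

The proofs of Theorems~\ref{thm:test} and~\ref{thm:graph} proceed in three stages:
\begin{enumerate}
\item Section~\ref{ssec:saturation} reduces uniform controllability to the equality $\cL=\cX$.
\item Sections~\ref{ssec:nonpoly} and~\ref{ssec:poly} derive this equality from condition-S. The polynomial case is the harder one, and requires a Stone--Weierstrass argument for an algebra of matrix functions.
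\item Sections~\ref{ssec:necA} and~\ref{ssec:sufA} translate condition-S into condition-A.
\end{enumerate}

\subsection{Reduction to the Controllable Subspace}\label{ssec:saturation}

The next result is obtained by the saturation method of~\cite{jk}. See~\cite{ghm} for the use of this method in infinite dimensions.

\begin{proposition}\label{prop:saturation}
Let the exponents be admissible, and let $f=\sum_kA_k\varphi_k+R$ be locally Lipschitz, with $R$ satisfying~\eqref{eq:lower}. If $\cL=\cX$, then $\dot x=f(x,\sigma)+B(\sigma)u$ is uniformly controllable in every time.
\end{proposition}

\begin{proof}
The map $F:\cX\to\cX$ induced by $f$ is Lipschitz on bounded sets. For $T\ge0$, write $x\leadsto_Ty$ if there is a sequence of inputs, with durations tending to $T$, that steer $x$ to profiles tending to $y$. This relation is closed under limits in $(T,y)$. By continuous dependence on the initial profile, $x\leadsto_Ty$ and $y\leadsto_{T'}z$ imply $x\leadsto_{T+T'}z$. Hence
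\[
\cW:=\{w\in\cX\mid x\leadsto_0x+sw\ \text{ for all }x\in\cX\text{ and }s\in\R\}
\]
is a closed subspace. We use two observations.

(a) Suppose that the vector fields $F_c$ on $\cX$ are Lipschitz on bounded sets and tend to a constant $v$, uniformly on bounded sets, as $c\to\infty$. Fix $s\ge0$. For large $c$, the solution of $\dot y=F_c(y)$, $y(0)=x$, stays in a fixed ball up to time $s$, and $y(s)\to x+sv$.

(b) If $v,w\in\cW$ and $\dot y=F(y+w)+v$ on $[0,T]$, then $y(0)\leadsto_Ty(T)$. Indeed, let $\Phi$ be the local flow of $F$. For small $h>0$,
\[
x\leadsto_h\Phi_h(x+w)-w+hv=x+h\big(F(x+w)+v\big)+O(h^2),
\]
uniformly on bounded sets. This is Euler's scheme with local errors $O(h^2)$. Its $N$th iterate from $y(0)$, with $h=T/N$, converges to $y(T)$.

We now show that $\cW$ is invariant. Apply the constant input $cu_0$ for time $1/c$. Since $c^{-1}(F+cBu_0)\to Bu_0$, observation (a) shows that $\cW$ contains the columns of $B$.

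Next, we prove that $A_k\varphi_k(\cW)\subseteq\cW$ by downward induction on $k$. Let $w\in\cW$. By the induction hypothesis, $v_c:=-\sum_{l>k}c^{\gamma_l}A_l\varphi_l(w)$ belongs to $\cW$. For $y$ in a bounded set and every $l$,
\[
\|\varphi_l(y+cw)-c^{\gamma_l}\varphi_l(w)\|=O(1+c^{\gamma_l-1})=o(c^{\gamma_1}),
\]
because $\gamma_l<\gamma_1+1$. The term $R$ also contributes $o(c^{\gamma_1})$. Therefore,
\[
c^{-\gamma_k}\big(F(y+cw)+v_c\big)\to A_k\varphi_k(w)
\]
uniformly on bounded sets. Follow the vector field $F(y+cw)+v_c$ for time $sc^{-\gamma_k}$. By (a) and (b), we obtain $x\leadsto_0x+sA_k\varphi_k(w)$ for $s\ge0$. Replacing $w$ with $-w$ gives the same for $s\le0$.

Thus $\cW\supseteq\cL=\cX$, and $x_0\leadsto_0\hat x$ for all $x_0$ and $\hat x$. Observation (b), with $w=0$ and $v=-F(\hat x)$, then gives $x_0\leadsto_{T-\delta}\hat x$ for $0<\delta<T$. Choose an input of duration in $(T-2\delta,T)$ that ends within $\delta$ of $\hat x$, and extend it by zero to $[0,T]$. The final error is $O(\delta)$.
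\end{proof}

\subsection{Sufficiency of Condition-S: Non-polynomial Case}\label{ssec:nonpoly}

We begin with a consequence of S1 that is used in both cases. Let
\[
\Sigma_0:=\{\sigma\in\Sigma\mid\operatorname{rank}[A_1(\sigma),\ldots,A_q(\sigma)]<n\}.
\]

\begin{lemma}\label{lem:singular}
If S1 holds, then $|\Sigma_0|\le m$, and the matrix in S1 has full row rank for every finite $\Sigma'$.
\end{lemma}

\begin{proof}
The left null vectors of $[A_1[\Sigma'],\ldots,A_q[\Sigma']]$ are supported on the members in $\Sigma'\cap\Sigma_0$. They form a space of dimension at least $|\Sigma'\cap\Sigma_0|$. If $\Sigma'\subseteq\Sigma_0$ had $m+1$ points, some nonzero vector of this space would annihilate the $m$ columns of $B[\Sigma']$, contrary to S1. The second assertion follows by applying S1 to $\Sigma'\cap\Sigma_0$.
\end{proof}

The next lemma is a homogeneous variant of the density theorem for ridge functions~\cite{leshno}. Its proof is in the spirit of~\cite{rudin}. Related independence properties of sigmoids were used for controllability in~\cite{sontag}. For a subspace $V\subseteq\R^N$, let $\widehat V$ be the smallest cluster subspace containing $V$.

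\begin{lemma}\label{lem:ridge}
Let $\varphi(s)=|s|^\gamma\sgn s$, where $\gamma>0$ is not an odd integer.
\begin{enumerate}
\item For every subspace $V\subseteq\R^N$, we have $\varphi(\widehat V)\subseteq\spn\varphi(V)$.
\item Let $W$ be a subspace of $\cX$. If the evaluations at the points of $\Omega$ are nonzero and pairwise non-proportional functionals on $W$, then $\spn\varphi(W)$ is dense in $\cX$.
\end{enumerate}
\end{lemma}

\begin{proof}
We treat both items together, taking $\Omega=\{1,\ldots,N\}$ and $W=V$ for item 1. Let $\mu$ be a finite signed Borel measure on $\Omega$ that annihilates $\varphi(W)$. Fix $w_0\in W$. Let $U:=\{w_0\neq0\}$, and let $\mu_0$ be the measure $\varphi(w_0)\mu$ on $U$.

For $w\in W$, let $\nu$ be the image of $\mu_0$ under $-w/w_0$. Then $\int|s|^\gamma d|\nu|\le\int|w|^\gamma d|\mu|<\infty$. The identity $\int\varphi(tw_0+w)\,d\mu=0$ reads
\[
(\varphi*\nu)(t)=-\int_{\Omega\setminus U}\varphi(w)\,d\mu,\qquad t\in\R,
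\]
so $\varphi*\nu$ is constant. Let $\psi$ be a Schwartz function whose Fourier transform has compact support in $\R\setminus\{0\}$. Then $\int\psi=0$, and Fubini's theorem gives $(\psi*\varphi)*\nu=0$.

The Fourier transform of $\varphi$ is an odd homogeneous distribution. Away from the origin, it therefore equals $c|\xi|^{-\gamma-1}\sgn\xi$, and $c\ne0$ because $\varphi$ is not a polynomial. In particular, $\psi*\varphi$ is a Schwartz function. Taking Fourier transforms and varying $\psi$, we find that the transform of $\nu$ vanishes off the origin. Hence
\[
\int_Ue^{\mathrm iw/w_0}\,d\mu_0=0\qquad\text{for all }w\in W.
\]
Let $w_1,w_2,\ldots$ be dense in $W$, and let $\rho:=(w_j/w_0)_{j\ge1}:U\to\R^{\mathbb N}$. All finite-dimensional marginals of $\rho_*\mu_0$ have zero Fourier transform, so $\rho_*\mu_0=0$. Two points of $U$ have the same image under $\rho$ exactly when their evaluations on $W$ are proportional.

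For item 1, let $s_D$ be the spanning vector of $\widehat V$ with support $D$. Choose $w_0\in V$ that agrees with $s_D$ on $D$. Then $D$ is a fiber of $\rho$, so $\mu_0(D)=0$. This says that $\mu$ annihilates $\varphi(s_D)$. Since $\varphi(\sum_Dt_Ds_D)=\sum_D\varphi(t_D)\varphi(s_D)$, item 1 follows.

For item 2, the map $\rho$ is continuous and injective. So $\mu_0$ vanishes on all compact subsets of $U$, and hence $\mu$ vanishes on $U$. As $w_0$ varies, the open sets $U$ cover $\Omega$. Thus $\mu=0$, and the Hahn--Banach theorem gives the density.
\end{proof}

\begin{proposition}\label{prop:nonpoly}
In the non-polynomial case, condition-S implies $\cL=\cX$.
\end{proposition}

\begin{proof}
Let $V$ be the restriction of $\cL$ to a subensemble with one or two members. By item 1 of Lemma~\ref{lem:ridge}, each $A_k\varphi_k$ maps $\widehat V$ into $V$. So $\widehat V$ is invariant, and by S2 it is the whole space. Item 2 of the lemma therefore applies to $W=\cL$, and gives $A_k\cX\subseteq\cL$ for all $k$.

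By Lemma~\ref{lem:module}, $\cL$ contains every $w$ such that $w(\sigma)$ lies in the range of $[A_1(\sigma),\ldots,A_q(\sigma)]$ for all $\sigma$. This is a constraint only on the finite set $\Sigma_0$. By Lemma~\ref{lem:singular}, every profile satisfies it after subtraction of a suitable linear combination of the columns of $B$.
\end{proof}

\subsection{Sufficiency of Condition-S: Polynomial Case}\label{ssec:poly}

Let $q=1$, $A:=A_1$, and $\varphi(s)=s^d$ with $d\ge3$ odd. Lemma~\ref{lem:ridge} is false for such $\varphi$, so a different proof is needed for the following result:

\begin{proposition}\label{prop:poly}
In the polynomial case, condition-S implies $\cL=\cX$.
\end{proposition}

We first deal with finite subensembles. The dimension count below is an elementary case of Kneser's theorem for entrywise products of subspaces~\cite{mz}.

\begin{lemma}\label{lem:finite}
Under condition-S, profiles in $\cL$ take arbitrary values on any finite $\Sigma'\subseteq\Sigma$.
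\end{lemma}

\begin{proof}
Let $V\subseteq\R^N$ be the restriction of $\cL$ to $\Sigma'$, and let $V^d:=\spn\varphi(V)$. The matrix $A[\Sigma']$ induces a linear map $\R^N/V^d\to\R^N/V$. This map is onto by Lemma~\ref{lem:singular}, because $V$ contains the columns of $B[\Sigma']$. So $\dim V^d\le\dim V$.

Let $\ell_1,\ldots,\ell_N$ be the coordinate functionals on $V$, numbered so that $\ell_1,\ldots,\ell_r$ form a basis of the dual of $V$. The dimension of $V^d$ is the rank of the polynomials $\ell_1^d,\ldots,\ell_N^d$. The first $r$ of them are independent, so they span the others. Hence no $\ell_i^d$ contains a mixed monomial in $\ell_1,\ldots,\ell_r$, and each $\ell_i$ is a multiple of a single basis element. This means that $V$ is a cluster subspace.

If $V$ were proper, it would satisfy a nontrivial equation involving at most two members. The restriction of $\cL$ to these members would be proper and invariant, and it would be a cluster subspace by what we have just shown. This contradicts S2.
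\end{proof}

To pass to the whole ensemble, we have to produce multiplication by scalar functions of $\sigma$ from the matrix operations that preserve $\cL$. We use Formanek's theorem~\cite{formanek}: for every $r\ge1$, there is a real polynomial in noncommuting variables, with no constant term, whose values on real $r\times r$ matrices are scalar matrices and are not all zero. Such a \emph{central polynomial} vanishes on smaller matrices, as one sees by padding them with zeros.

\begin{proof}[Proof of Prop.~\ref{prop:poly}]
Let $\cL_0$ be the space of profiles in $\cL$ that vanish on the finite set $\Sigma_0$. By Lemma~\ref{lem:finite}, it suffices to show that $\cL_0$ contains every profile that vanishes on $\Sigma_0$. Let $H(\sigma)$ be the digraph with an edge from $j$ to $i$ whenever $A_{ij}(\sigma)\ne0$.

\vspace{.1cm}
\noindent{\em Step 1: An algebra of multipliers.}
By polarization, $A(w_1\cdots w_d)\in\cL$ for all $w_1,\ldots,w_d\in\cL$. Let $\cA$ be the real algebra of matrix functions, with no unit adjoined, generated by
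\[
A\diag(w_1\cdots w_{d-1}),\qquad w_1,\ldots,w_{d-1}\in\cL_0.
\]
Its elements preserve $\cL_0$ and vanish on $\Sigma_0$. Their $ij$th entries vanish at $\sigma$ unless $i$ is reachable from $j$ in $H(\sigma)$. Conversely, we have:

\begin{itemize}
\item[$(*)$] Let $\Sigma'\subseteq\Sigma\setminus\Sigma_0$ be finite, let $\sigma\in\Sigma'$, and let $i$ be reachable from $j$ in $H(\sigma)$. Then some element of $\cA$ equals the matrix unit $E_{ij}$ at $\sigma$ and vanishes on the rest of $\Sigma'$.
\end{itemize}

Indeed, by Lemma~\ref{lem:finite}, the restriction of $\cA$ to $\Sigma'$ contains $A[\Sigma']D$ for every diagonal $D$. By the Cayley--Hamilton theorem it contains $A[\Sigma']^{-1}$, and hence every diagonal matrix. So it contains the matrices $E_{ii}A(\sigma)E_{jj}=A_{ij}(\sigma)E_{ij}$, supported at $\sigma$, and their products.

\vspace{.1cm}
\noindent{\em Step 2: The largest submodule.}
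Let
\[
\cM:=\{w\in\cX\mid hw\in\cL_0\text{ for all }h\in\Co(\Sigma,\R)\}.
\]
This is a closed submodule, contained in $\cL_0$ and preserved by $\cA$. Let $K\subseteq\Omega$ be its common zero set, and let $K_\sigma:=\{i\mid(\sigma,i)\in K\}$. By $(*)$, every $\cM(\sigma)$ is a coordinate subspace. Lemma~\ref{lem:module} then gives $\cM=\{w\mid w|_K=0\}$. It remains to show that $K_\sigma$ is empty for $\sigma\notin\Sigma_0$.

For such $\sigma$, property $(*)$ also shows that $K_\sigma$ contains all of its in-neighbors in $H(\sigma)$. So $K_\sigma$ is a union of strong components, and $\cA$ acts on $\Co(K,\R)$ through the principal submatrices indexed by the $K_\sigma$. From now on, $a(\sigma)$ denotes this submatrix for $a\in\cA$. It is block triangular with respect to the strong components. The space $\cL_K:=\cL_0|_K$ is preserved by $\cA$. It is closed, because restriction to $K$ is a quotient map whose kernel $\cM$ lies in $\cL_0$.

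Call $(\sigma,C)$ a \emph{block} if $\sigma\notin\Sigma_0$ and $C\subseteq K_\sigma$ is a strong component of $H(\sigma)$. Suppose, for a contradiction, that blocks exist. Choose a block $(\sigma_0,C_0)$ of maximal size $r:=|C_0|$. Let $U$ be an open neighborhood of $\sigma_0$, disjoint from $\Sigma_0$, on which the nonzero entries of $A(\sigma_0)$ stay nonzero. For $\sigma\in U$, the set $C_0$ lies in a single strong component of $H(\sigma)$. By the maximality of $r$, either $(\sigma,C_0)$ is a block or $K_\sigma\cap C_0=\varnothing$.

\vspace{.1cm}
\noindent{\em Step 3: Scalar diagonal blocks.}
Let $\cZ\subseteq\cA$ be the subalgebra generated by the values on $\cA$ of a central polynomial for $r\times r$ matrices. For $z\in\cZ$, each diagonal block of $z(\sigma)$ is a real scalar matrix, and it is zero if its size is less than $r$. Hence $\hat z(\sigma,i):=z_{ii}(\sigma)$ defines an algebra homomorphism $z\mapsto\hat z$ from $\cZ$ to $\Co(K,\R)$. The eigenvalues of $z(\sigma)$ are the numbers $\hat z(\sigma,i)$.

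Take a block of size $r$ and a point of $K$ outside it. By $(*)$, some $\hat z$ is nonzero on the block and zero at the point. By the Stone--Weierstrass theorem, the $\hat z$ are dense among the continuous functions on $K$ that are constant on each block of size $r$ and vanish elsewhere. In particular, they approximate
\[
\tilde h(\sigma,i):=h(\sigma)\mathbf 1_{C_0}(i)
\]
for every $h\in\Co(\Sigma,\R)$ that vanishes outside $U$.

\vspace{.1cm}
\noindent{\em Step 4: Localization.}
Step 3 gives no bound on the off-diagonal blocks. We remove their effect by a spectral cutoff. Choose continuous $\chi$ and $h_0$ that vanish outside $U$, with $h_0(\sigma_0)=1$ and with $\chi=1$ wherever $h_0\ne0$. Fix $z\in\cZ$ with $\|\hat z-\tilde h_0\|<1/4$. Let $g:\R\to\R$ be smooth, equal to $0$ on $[-1/2,1/2]$ and to $1$ on $[3/4,5/4]$.

If $\lambda_1,\lambda_2,\ldots$ are the eigenvalues of $z(\sigma)$ and $P$ is a polynomial, then Newton's interpolation formula gives
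\[
P(z(\sigma))=\sum_{j=1}^{|K_\sigma|}P[\lambda_1,\ldots,\lambda_j]\prod_{l<j}\big(z(\sigma)-\lambda_lI\big).
\]
The eigenvalues lie in a fixed compact real interval. So the divided differences, and hence $\|P(z(\sigma))\|$, are bounded by a constant times the $\mathrm C^n$-norm of $P$ on this interval, uniformly in $\sigma$. Approximate $g$ in this norm by polynomials with no constant term. The matrices $P(z(\sigma))$ converge uniformly to $Q(\sigma):=g(z(\sigma))$. Therefore $Q$ preserves $\cL_K$.

The matrix $Q(\sigma)$ annihilates the generalized eigenspaces of $z(\sigma)$ with eigenvalues in $(-1/4,1/4)$. Suppose that $Q(\sigma)\neq0$. Then $h_0(\sigma)\ne0$, the pair $(\sigma,C_0)$ is a block, and the eigenvalue on $C_0$ is the only one outside $(-1/4,1/4)$. Let $\Pi$ be its spectral projection. It is block triangular of rank $r$, its diagonal block on $C_0$ is the identity, and $Q(\sigma)=\Pi Q(\sigma)=Q(\sigma)\Pi$.

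For $y\in\cZ$, let $\hat y(\sigma,C_0)$ be the value of $\hat y$ on this block, and set
\[
Y:=\Pi\big(y(\sigma)-\hat y(\sigma,C_0)I\big)\Pi.
\]
We claim that $Y=0$. Let $J:\R^{C_0}\to\R^{K_\sigma}$ be the inclusion. Since $J^\top\Pi J=I$ and $\Pi$ has rank $r$, the map $J^\top$ is injective on the range of $\Pi$, and $\Pi J$ has the same range as $\Pi$. Multiplying diagonal blocks gives $J^\top YJ=0$. Hence $Y\Pi J=YJ=0$, and so $Y=Y\Pi=0$. We conclude that
\begin{equation}\label{eq:sandwich}
Q(\sigma)\,y(\sigma)\,Q(\sigma)=\hat y(\sigma,C_0)\,Q(\sigma)^2\qquad\text{whenever }Q(\sigma)\ne0.
\end{equation}

\vspace{.1cm}
\noindent{\em Step 5: Conclusion.}
Let $w\in\cL_K$ and $h\in\Co(\Sigma,\R)$. Choose $y_j\in\cZ$ with $\hat y_j\to\widetilde{\chi h}$. Since $\chi=1$ wherever $Q\ne0$, identity~\eqref{eq:sandwich} shows that $Qy_jQw\to hQ^2w$ uniformly on $K$. So $hQ^2w\in\cL_K$.

Let $w'\in\cX$ be an extension of $Q^2w$. Then $hw'\in\cL_0+\cM=\cL_0$ for every $h$. Thus $w'\in\cM$, which means that $Q^2w=0$. However, $w(\sigma_0)$ is arbitrary by Lemma~\ref{lem:finite}, and the diagonal block of $Q(\sigma_0)^2$ on $C_0$ is the identity. This is the desired contradiction.
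\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
Item 1 implies item 2 by restriction. If S1 fails, a left null vector gives a conserved linear function for a subensemble with at most $m+1$ members. If S2 fails, the solutions of a subensemble with at most two members that start at zero stay in a proper subspace. So item 2 implies item 3. Finally, item 3 gives $\cL=\cX$ by Props.~\ref{prop:nonpoly} and~\ref{prop:poly}. Item 1 and the remaining assertions then follow from Prop.~\ref{prop:saturation}.
\end{proof}

\subsection{Necessity of Condition-A}\label{ssec:necA}

The capacity of a source component $C$ counts the coefficients that remain after its states are rescaled. To make this precise, regard $\theta\in\Theta(G)$ as a single system. The states indexed by $C$ evolve independently of the others, and their equations contain $q\,e(C)+b(C)$ $\star$-entries. A \emph{rescaling} $x_i'=c_ix_i$, with $c_i\ne0$, changes these entries to
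\begin{equation}\label{eq:rescale}
B'_{il}=c_iB_{il},\qquad (A'_k)_{ij}=\frac{c_i}{\varphi_k(c_j)}(A_k)_{ij},\qquad i,j\in C.
\end{equation}

A set of \emph{pivots} for $C$ consists of one nonzero $\star$-entry in the equation of each $i\in C$. We require that, for some ordering of $C$, the pivot of $i$ be an entry $B_{il}$, or an entry $(A_k)_{ij}$ with $j$ preceding $i$. If $\theta$ has no synchrony subspace, then pivots exist. Otherwise, some state-nodes could not be reached from the control-nodes along edges that carry a nonzero entry, and setting their states to zero would define a synchrony subspace.

Fix the positions of the pivots. On the open subset of $\Theta(G)$ where these entries are nonzero, there is a unique rescaling that makes them all equal to $1$. It is found recursively from~\eqref{eq:rescale}, and it is a smooth function of the pivots alone. The other entries, after this rescaling, define a smooth map
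\[
\theta\mapsto\eta_C(\theta)\in\R^{\kappa(C)}.
\]
By uniqueness, $\eta_C(\theta)=\eta_C(\theta')$ if and only if~\eqref{eq:rescale} holds for some $(c_i)_{i\in C}$. In that case, the equations $x_i'=c_ix_i$, $i\in C$, define a synchrony subspace of the two-member ensemble $(\theta,\theta')$.

\begin{proposition}\label{prop:necA}
Let $\Sigma\subset\R^p$, $p\ge1$, be compact with nonempty interior. If some $\theta\in\Co(\Sigma,\Theta(G))$ satisfies condition-S, then $G$ satisfies condition-A.
\end{proposition}

\begin{proof}
If A1 fails, setting the inaccessible states to zero defines a synchrony subspace of every member. If A2 fails for $V'$, the rows of $[A_1,\ldots,A_q]$ indexed by $V'$ are supported on fewer than $|V'|$ columns. Then $\Sigma_0=\Sigma$, contrary to Lemma~\ref{lem:singular}.

For A3, let $C$ be a source component, and choose pivots for $C$ at $\theta(\sigma_0)$, where $\sigma_0$ is an interior point of $\Sigma$. The map $\sigma\mapsto\eta_C(\theta(\sigma))$ is continuous on a ball around $\sigma_0$, and it is injective by S2. Invariance of domain gives $p\le\kappa(C)$.
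\end{proof}

\subsection{Sufficiency of Condition-A}\label{ssec:sufA}

We first find a suitable single system, and then determine which ensembles near it satisfy condition-S. Call $\theta\in\Theta(G)$ \emph{regular} if all of its $\star$-entries are nonzero, $[A_1,\ldots,A_q]$ has rank $n$, and $\theta$ has no synchrony subspace.

\begin{lemma}\label{lem:generic}
If $G$ satisfies A1 and A2, then the regular points form an open subset of $\Theta(G)$ of full measure.
\end{lemma}

\begin{proof}
Take a convergent sequence of systems with synchrony subspaces, and normalize the spanning vectors of these subspaces. Along a subsequence, the clusters are fixed and the vectors converge. The limits are nonzero, and their supports can only shrink. They therefore span a synchrony subspace of the limit system. This proves openness.

By A2 and Hall's theorem, $[A_1,\ldots,A_q]$ has $n$ $\star$-entries in distinct rows and columns. So it has rank $n$ outside a proper algebraic set. It remains to show that the systems with a synchrony subspace form a null set.

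Let $\theta$ have a synchrony subspace, and choose one, $S$, of minimal dimension. Let $\mathcal D$ be its family of clusters. Let $s_D$, $D\in\mathcal D$, be its spanning vectors, normalized so that their first nonzero entries are $1$. For fixed $\mathcal D$, such vectors range over a manifold of dimension
\[
\delta:=\sum_{D\in\mathcal D}(|D|-1).
\]
Invariance of $S$ means that $S$ contains the $m$ columns of $B$ and the $q|\mathcal D|$ vectors $A_k\varphi_k(s_D)$. For fixed $(s_D)$, these vectors depend linearly on disjoint groups of $\star$-entries. Each ranges over a coordinate subspace $\R^O$, where $O$ is $N_{\rm out}(\{\beta_l\};G)$ or $N_{\rm out}(D;G)$. We list these $m+q|\mathcal D|$ sets $O$ with repetition. The space $S\cap\R^O$ is spanned by the $s_D$ with $D\subseteq O$. So the systems for which $S$ is invariant form a linear subspace of $\Theta(G)$ of codimension
\[
\delta':=\sum_O\big(|O|-\#\{D\in\mathcal D\mid D\subseteq O\}\big).
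\]

Every cluster $D$ is contained in some $O$. Otherwise, all the vectors above would vanish on $D$, and dropping $s_D$ would give a smaller synchrony subspace. Hence $\delta'\ge\delta$. Equality requires that every $O$ be a union of clusters, and that every cluster with at least two nodes lie in only one set of the list.

Suppose that equality holds. By A1, the clusters then cover all state-nodes. Since $S$ is proper, some cluster has at least two nodes. Let $D$ be any such cluster. By A2, it has an in-neighbor in some cluster $D'$. The set $N_{\rm out}(D';G)$ contains $D$ and occurs $q$ times in the list. So $q=1$, and all in-neighbors of $D$ in $G$ lie in $D'$. Now A2 gives $|D'|\ge|D|\ge2$. Thus no edge enters the union of the clusters with at least two nodes from outside, contrary to A1.

Therefore $\delta'>\delta$. For each such $\mathcal D$, the pairs $((s_D),\theta)$ for which $S$ is invariant form a smooth vector bundle of dimension $\delta+\dim\Theta(G)-\delta'<\dim\Theta(G)$. Its projection to $\Theta(G)$ is a null set, and there are finitely many $\mathcal D$.
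\end{proof}

\begin{proposition}\label{prop:local}
Let $\theta_0\in\Theta(G)$ be regular, and fix pivots at $\theta_0$ for every source component. There is an open neighborhood $\mathcal U$ of $\theta_0$ with the following property. For any compact metric space $\Sigma$, a continuous map $\theta:\Sigma\to\mathcal U$ satisfies condition-S if and only if $\eta_C\circ\theta$ is injective for every source component $C$ of $H$.
\end{proposition}

\begin{proof}
We take $\mathcal U$ to consist of regular points. Then S1 holds, and so does S2 for single members. Injectivity is necessary by Section~\ref{ssec:necA}. For the converse, let $\theta$ and $\theta'$ be regular points, and let $S\subset\R^n\times\R^n$ be a synchrony subspace of the pair. We show that $\eta_C(\theta)=\eta_C(\theta')$ for some $C$, provided that both points are close to $\theta_0$.

The projections of $S$ to the two factors are invariant cluster subspaces, so both equal $\R^n$. Thus every node lies in a cluster, and no cluster contains two nodes of the same member. Hence
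\begin{equation}\label{eq:matching}
S=\{(x,x')\mid x'_{\pi(i)}=c_ix_i\text{ for }i\in I\},
\end{equation}
where $I\ne\varnothing$, the map $\pi$ is injective, and $c_i\neq0$. We apply invariance to the spanning vectors of $S$. For $i\in I$, this gives $(A_k)_{ij}=0$ for $j\notin I$, and
\begin{equation}\label{eq:iso}
B'_{\pi(i)l}=c_iB_{il},\qquad(A'_k)_{\pi(i)\pi(j)}\,\varphi_k(c_j)=c_i(A_k)_{ij}\quad\text{for }j\in I.
\end{equation}
The $\star$-entries are nonzero, so $I$ contains all of its in-neighbors in $H$. It therefore contains a source component $C$. If $\pi$ is the identity on $I$, then~\eqref{eq:iso} implies~\eqref{eq:rescale}, and $\eta_C(\theta)=\eta_C(\theta')$.

It remains to show that $\pi$ is the identity near $\theta_0$. If not, there is a sequence of pairs tending to $(\theta_0,\theta_0)$ with synchrony subspaces~\eqref{eq:matching}, all with the same $I$ and the same $\pi\neq\mathrm{id}$. As in the proof of Lemma~\ref{lem:generic}, a subsequence of these subspaces converges to a synchrony subspace $S_0$ of $(\theta_0,\theta_0)$. Every node lies in a cluster of $S_0$, because $\theta_0$ is regular. So the clusters do not shrink in the limit, and $S_0$ has the form~\eqref{eq:matching} with the same $I$ and $\pi$. Then $\{x\mid(x,x)\in S_0\}$ is an invariant cluster subspace for $\theta_0$. It is proper, since $\pi(i)\ne i$ for some $i$. This contradicts the regularity of $\theta_0$.
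\end{proof}

\begin{proposition}\label{prop:sufA}
Let the exponents be admissible, let $\Sigma\subset\R^p$ be compact, and let $G$ satisfy condition-A. Arbitrarily close to any regular $\theta_0$, there is an affine map $\theta:\Sigma\to\Theta(G)$ that satisfies condition-S.
\end{proposition}

\begin{proof}
By A3, the equations of each source component $C$ contain $p$ $\star$-entries that are not pivots. Add $\epsilon\sigma_1,\ldots,\epsilon\sigma_p$ to these entries of $\theta_0$, one to each, and leave all other entries unchanged. For small $\epsilon>0$, the resulting $\theta$ takes values in $\mathcal U$. Its pivots are constant, so each $\eta_C\circ\theta$ is the restriction of an injective affine map on $\R^p$. Now apply Prop.~\ref{prop:local}.
\end{proof}

The ensembles just constructed have a small dispersion, but Theorem~\ref{thm:test} does not require this.

\begin{example}
For $\sigma\in[1,2]^3$, consider
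\[
\dot x_1=-\sigma_1x_1^3-\sigma_2x_2^3+u,\qquad\dot x_2=x_1^3-\sigma_3x_2^3.
\]
Item S1 holds because $\det A=\sigma_1\sigma_3+\sigma_2>0$. An invariant subspace of one member contains $(1,0)$ and $(-\sigma_1,1)$, so every member is regular. If two members have a synchrony subspace~\eqref{eq:matching}, then $I=\{1,2\}$. Equations~\eqref{eq:iso} force $\pi=\mathrm{id}$ and $c_1=c_2=1$, so the two members coincide. The ensemble is therefore uniformly controllable in every time, and it stays so when arbitrary linear and quadratic terms are added. Its digraph has capacity $4+1-2=3$. Thus no purely cubic ensemble~\eqref{eq:intro} with this pattern is uniformly controllable over $[0,1]^4$.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
By Theorem~\ref{thm:test}, uniform controllability is equivalent to condition-S. Necessity of condition-A is Prop.~\ref{prop:necA}. Sufficiency, with the assertion about almost every $\theta_0$, follows from Lemma~\ref{lem:generic} and Prop.~\ref{prop:sufA}. Finally, an injective affine map on $[0,1]^p$ stays injective under $\mathrm C^1$-small perturbations. The maps $\eta_C$ are smooth, so Prop.~\ref{prop:local} gives the last assertion.
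\end{proof}

\section{Conclusions and Outlooks}\label{sec:conclusions}

For ensembles of networks with admissible power-law couplings and unconstrained inputs, we have shown that uniform controllability is decided by subensembles with at most $m+1$ members. This led to a characterization of the structurally controllable digraphs over cubes of every dimension. The number of parameters that a suitable pattern can tolerate is the least capacity of its source components. For arbitrary control-affine dynamics, there is no restriction on the dimension.

Two questions are not settled here. The first concerns sums of power laws with widely separated exponents, such as general odd polynomial couplings. Theorem~\ref{thm:test}, applied to the leading term, gives a sufficient condition. We have no necessary and sufficient one, because derivatives of the leading term can then dominate the lower terms in the proof of Prop.~\ref{prop:saturation}. The second concerns cost. Our inputs use large amplitudes on many time scales, and we have not estimated their size. It would be useful to know how the size depends on the tolerance, and whether capacity in excess of $p$ reduces it.

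\section*{Appendix}

We prove here the characterization for arbitrary control-affine dynamics.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
\emph{Necessity.} Suppose that $\alpha_i$ has no in-neighbor in $H$. Then the $i$th components of $f,g_1,\ldots,g_m$ are functions of $\sigma$ alone, and $x_i(T,\cdot)-x_i(0,\cdot)$ always lies in their span. Since $\Sigma$ is infinite, this finite-dimensional span is not dense in $\Co(\Sigma,\R)$. So the ensemble is not uniformly controllable.

Suppose next that A1 fails. For a fixed $\sigma$, the inaccessible states obey an autonomous differential equation on $\R^{n'}$, $n'\ge1$, with no input. Uniform controllability would make every forward orbit of this equation dense. A classical argument of Gottschalk shows that this is impossible. Each point of the unit sphere would enter the open unit ball at some positive time. By compactness and continuous dependence, the corresponding pieces of orbits can be chosen within one bounded set. An orbit that starts in the ball would then be bounded, and so not dense.

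\vspace{.1cm}
\noindent\emph{Sufficiency.} Let $q:=\max\{n,p\}$, and choose any exponents $0<\gamma_1<\cdots<\gamma_q<1$. They are admissible. Item A2 holds because $q\ge n$ and every nonempty set of state-nodes has an in-neighbor in $H$. A source component $C$ has $e(C)\ge|C|$ and $b(C)\ge1$, so
\[
\kappa(C)\ge(q-1)|C|+1\ge q\ge p.
\]
Thus $G$ satisfies condition-A. By Lemma~\ref{lem:generic} and Prop.~\ref{prop:sufA}, some affine $\theta:\Sigma\to\Theta(G)$ satisfies condition-S. By Prop.~\ref{prop:nonpoly}, its controllable subspace is $\cX$.

Now set $\psi_k(s):=s(1+s^2)^{(\gamma_k-1)/2}$. This function is real-analytic and globally Lipschitz, and $\psi_k-\varphi_k$ is bounded. The ensemble
\[
\dot x=\sum_{k=1}^qA_k(\sigma)\psi_k(x)+B(\sigma)u
\]
is compliant with $G$, and its drift differs from $\sum_kA_k\varphi_k$ by a term that satisfies~\eqref{eq:lower}. By Prop.~\ref{prop:saturation}, it is uniformly controllable in every time.
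\end{proof}

\end{document}
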